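# A Dichotomy Method for Convex and Strongly Convex Problems with One Functional Constraint That Adapts to Any Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex or strongly convex function under one convex functional constraint in a Euclidean space. Smoothness is described by an even convex function $h$ that bounds the second differences of the Lagrangian on the whole space, so it may depend on the direction. We define an explicit number $N_h(R,\varepsilon)$ and construct one deterministic method that stops at a certified $\varepsilon$-solution after $O(N_h(R,\varepsilon))$ first-order oracle calls, for all $h$ simultaneously. The method needs only a bound $R$ on the distance to the solution and a bound on the Lagrange multiplier.

For every regular $h$ (this includes all seminorms, all nonnegative quadratic forms and their sums), any randomized method needs $\Omega(N_h/\ln\ln N_h)$ calls, even if it knows $h$. The double logarithm is absent when the sublevel sets of $h$ are ellipsoids. If the strong convexity parameter is known, restarts give analogous bounds with one more logarithmic gap. In particular, the method needs $O((R^2\operatorname{tr}H/\varepsilon)^{1/3})$ calls when the Hessians are bounded by an unknown matrix $H$. Only oracle calls are counted.

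**Keywords:** Functional constraint · Dichotomy method · Adaptive stopping rule · Anisotropic smoothness · Space dilation · Lower complexity bounds

## 1 Introduction

First-order methods for the problem

$$\min\{f(x):\ x\in Q,\ g(x)\le 0\}\tag{1}$$

with convex $f$ and $g$ are usually compared on two classes: Lipschitz-continuous functions and functions with a Lipschitz-continuous gradient. Stonyakin, Alkousa, Titov and Piskunova [21] treated both classes, for strongly convex $f$, by one scheme based on dichotomy and an adaptive stopping rule. Their estimates are $O(\varepsilon^{-2}\log\frac1\varepsilon)$ and $O(\log^2\frac1\varepsilon)$, respectively. The first is worse than the optimal estimate for Mirror Descent [1], yet their method was faster in experiments. So optimality on a broad class says little about a particular problem. This raises the question of how much adaptivity can gain, and whether a single method can gain all of it.

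The estimates for the standard classes have since been improved [7,22,23]. Universal methods adapt to the Hölder exponent of the gradient [11,16], also under functional constraints [6], and [24] treats the dependence on the dimension. In these results the regularity in $x$ is the same in all directions.

Less is known when regularity depends on the direction. Liu et al. [12] exploit the decay of Hessian eigenvalues for quadratics and for functions with a Lipschitz-continuous Hessian. Gladin [8] gives a cutting-plane method that adapts to low-dimensional structure of the gradients. Bullins et al. [4] and Loginov et al. [13] obtain nearly optimal rates when the norm of regularity differs from that of the domain, for a geometry known in advance.

Here we allow an arbitrary, unknown, direction-dependent modulus of smoothness $h$. We apply dichotomy to a log-concave measure on pairs (point, objective value) and combine it with acceleration. Several ingredients are borrowed:

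- cuts through a center of gravity [15], and cooling of an exponential density [10];
- accelerated level steps [11], with acceptance and rejection as in [13];
- space dilation along a difference of subgradients [18], counted by a determinant as in [5].

The lower bound builds on nested intervals [3,15], shattering [20], local smoothing [9] and random memoryless shifts [13].

Section 2 states the problem and defines $N_h$. Section 3 contains the algorithms and their estimates, Section 4 the lower bounds, and Section 5 examples.

Our contributions are as follows. The functions $f$ and $g$ are defined on the whole space, and bounds on the multiplier and on the distance to the solution are known.

- One method solves (1) in $O(N_h(R,\varepsilon))$ oracle calls for every modulus $h$ of the Lagrangian, with an absolute constant (Theorem 3). Its stopping rule is valid for all convex $f$ and $g$ (Theorem 2).
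- For every regular $h$, no randomized method tuned to $h$ improves on this over a Euclidean ball by more than a factor $O(\ln\ln N_h)$. For ellipsoidal moduli the factor is $O(1)$ (Theorem 5). In particular, this determines up to a double logarithm the complexity of convex functions that are Lipschitz-continuous in any given norm.
- For $\mu$-strongly convex $f$ with known $\mu$, and regular $h\ge\mu\|\cdot\|^2$, the complexity is $N_h(\sqrt{\varepsilon/\mu},\varepsilon)$ up to one further logarithmic factor (Theorems 4 and 5).

## 2 Problem Statement

Let $E=\mathbb R^n$ with the Euclidean norm $\|\cdot\|$. For $A\succ0$ put $\|z\|_A=\langle Az,z\rangle^{1/2}$. We write $\ln_+t=\ln\max\{1,t\}$. The letters $c$ and $C$ denote positive absolute constants.

Let $f,g:E\to\mathbb R$ be convex and let $Q$ be a known closed convex set. One oracle call returns the values of $f$ and $g$ and subgradients $\nabla f,\nabla g$ at any point of $E$. We know $x_0\in Q$ and $R>0$ such that (1) has a solution $x^*$ with $\|x^*-x_0\|\le R$. After a shift and an intersection with a ball, we may assume that $x_0=0$ and $Q\subset\{\|x\|\le R\}$.

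We also know a positive bound $\Lambda\ge\lambda^*$ on a Lagrange multiplier, that is, on a number $\lambda^*\ge0$ with $f+\lambda^*g\ge f(x^*)$ on $Q$. A Slater point $\bar x$ gives $\lambda^*\le(f(\bar x)-\min_Qf)/|g(\bar x)|$, see [21, Lemma 1]. A point $x\in Q$ is an *$\varepsilon$-solution* if

$$f(x)-f(x^*)\le\varepsilon,\qquad \Lambda g(x)\le\varepsilon .$$

Put $f_0=f$, $f_1=f+2\Lambda g$ and

$$F=\max\{f_0,f_1\},\qquad F_y(u)=\max_{i=0,1}\{f_i(y)+\langle\nabla f_i(y),u-y\rangle\}\le F(u).$$

On $Q$ we have $F\ge f$ and $F\ge f(x^*)+\Lambda\max\{g,0\}$. Hence $x^*$ minimizes $F$ on $Q$ with value $F^*=f(x^*)$, and every $x\in Q$ with $F(x)-F^*\le\varepsilon$ is an $\varepsilon$-solution.

A *modulus* is an even convex function $h:E\to\mathbb R$ with $h(0)=0$. Let $\mathcal F(h)$ be the class of convex functions $\varphi:E\to\mathbb R$ such that

$$\Delta_z\varphi(x):=\varphi(x+z)+\varphi(x-z)-2\varphi(x)\le2h(z)\qquad\forall x,z\in E.\tag{2}$$

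For an $M$-Lipschitz function one can take $h=M\|z\|$. For an $L$-Lipschitz gradient one can take $h=\frac L2\|z\|^2$.

We call $h$ *regular* if $h\in\mathcal F(h)$. Seminorms are regular by the triangle inequality. The functions $\langle Hz,z\rangle^{\nu/2}$ with $H\succeq0$ and $1\le\nu\le2$ are regular by the parallelogram law and the concavity of $t^{\nu/2}$. Sums of regular moduli are regular.

**Definition 1.** An integer $N\ge1$ is *admissible* for $(h,R,\varepsilon)$ if there is a matrix $A\succeq I$ such that

$$\ln\det A\le N\qquad\text{and}\qquad h(z)\le\frac\varepsilon N\ \text{ whenever }\ \|z\|_A\le\frac R{N^{3/2}}.\tag{3}$$

The least admissible integer is denoted by $N_h(R,\varepsilon)$.

Thus the set $\{h\le\varepsilon/N\}$ must contain a ball of radius $RN^{-3/2}$, squeezed with a loss of volume of at most $e^{N/2}$. All large $N$ are admissible, because $h$ is locally Lipschitz-continuous.

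**Lemma 1.** *Let $N_0$ be admissible for $(h,R,\varepsilon)$ with a matrix $A$.*

*(a) If $\lambda\ge1$, every integer $N\ge\lambda^2N_0$ is admissible for $(h,\lambda R,\varepsilon)$ and for $(h,R,\varepsilon/\lambda)$.*

*(b) For any two moduli, $N_{h_1+h_2}(R,\varepsilon)\le4N_{h_1}(R,\varepsilon)+4N_{h_2}(R,\varepsilon)$.*

*(c) If $\varphi\in\mathcal F(h)$, $t\ge1$ and $\|w\|_A\le tRN_0^{-3/2}$, then $\Delta_w\varphi\le8t^2\varepsilon/N_0$.*

*Proof.* By convexity and $h(0)=0$, for $1\le a\le\sqrt{N/N_0}$ we have

$$\|z\|_A\le aRN^{-3/2}\ \Longrightarrow\ h(z)\le a\sqrt{N_0/N}\cdot\varepsilon/N.\tag{4}$$

The choices $a=\lambda$ and $a=1$ give (a).

For (b), let $A_1,A_2$ be the corresponding matrices and put $A=A_1+A_2-I$. Then $A\succeq A_i$ and $\det A\le\det A_1\det A_2$. By (4) with $a=1$, each $h_i$ is at most $\varepsilon/(2N)$ on the required ellipsoid.

For (c), write $w=kz$ with $k=\lceil t\rceil\le2t$. Then $h(z)\le\varepsilon/N_0$ and

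$$\Delta_{kz}\varphi(x)=\sum_{|j|<k}(k-|j|)\,\Delta_z\varphi(x+jz)\le2k^2h(z).\tag{5}$$

□

We use four known facts.

**Theorem 1.**

*(a) (Prékopa [17].) If $\psi(w,s)$ is log-concave, then so is $s\mapsto\int\psi(w,s)\,dw$.*

*(b) (Grünbaum's inequality, see [14].) For a log-concave probability density, each half-space whose boundary contains the centroid has mass between $1/e$ and $1-1/e<e^{-0.45}$.*

*(c) (Brascamp–Lieb [2].) A probability density equal to $e^{-\|u\|^2/(2\sigma^2)}$ times a log-concave function has covariance at most $\sigma^2I$.*

*(d) (Šidák [19].) For a centered Gaussian vector $(X_i)$ and numbers $a_i\ge0$, $\mathbb P(|X_i|\le a_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le a_i)$.*

## 3 Algorithms and Estimates of Their Accuracy and Complexity

The method maintains a convex localization set $S\subset E\times\mathbb R$ for the pair $(x^*,F^*)$. It also maintains a matrix $B\succeq I$, which records the directions in which the functions have been found to be strongly curved. Algorithm 1 tests the centroid of $S$ and ends with a cut of $S$, a successful accelerated step, or a dilation of $B$. Algorithm 2 organizes these trials.

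**Algorithm 1** (one trial)

**Require:** $x\in Q$, $\alpha\in(0,1]$, $(z,\theta)\in E\times\mathbb R$; the current $S,B,\rho,\tau$.

1. Put $y:=(1-\alpha)x+\alpha z$ and call the oracle at $y$.
2. If no $u\in Q$ satisfies both $\|u-z\|_B\le\rho$ and $F_y(u)\le\theta$, choose $(p,s)\ne0$ such that
$$\langle p,u-z\rangle+s(t-\theta)\le-\rho\|p\|_{B^{-1}}\qquad\forall u\in Q,\ t\ge F_y(u).\tag{6}$$
Put $S:=S\cap\{(u,t):\langle p,u-z\rangle+s(t-\theta)\le0\}$ and return *cut*.
3. Otherwise take such a point $u$, put $x':=(1-\alpha)x+\alpha u$ and call the oracle at $x'$.
4. If $F(x')-F_y(x')\le\tau\alpha^2$, return *success* and $x'$.
5. Otherwise choose $i$ with $f_i(x')=F(x')$, put $q:=\nabla f_i(x')-\nabla f_i(y)$ and $B:=B+qq^T/\|q\|_{B^{-1}}^2$, and return *dilation*.

**Algorithm 2**

**Require:** $Q$, $R$, $\Lambda$, $\varepsilon$.

Take $x_1\in\arg\min_QF_{x_0}$, put $\theta_1:=F_{x_0}(x_1)$ and evaluate $F(x_1)$. For $N=256,512,1024,\dots$ perform the following *run*.

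1. Put $\tau:=N\varepsilon/160$, $\rho:=R/\sqrt N$, $\sigma:=\rho/2$, $B:=I$ and $x:=x_1$. Let $\gamma$ be the Gaussian measure $\mathcal N(0,\sigma^2I)$.
2. Abandon the run at once if $F(x_1)+\tau>\theta_1+e^{2N}\tau$. Abandon it later as soon as $3N$ dilations have occurred.
3. *Stage 1.* Put $S:=E\times[\theta_1,\theta_1+e^{2N}\tau]$. Repeat until $S$ has been cut $16N$ times:
   - call Algorithm 1 with $\alpha=1$ at the centroid $(z,\theta)$ of $S$ under $\gamma(du)\,dt$;
   - on success, cut $S$ by $\{t\le\theta\}$, and replace $x$ by $x'$ if $F(x')<F(x)$.
4. *Stage 2.* Put $S:=E\times[F(x)-2\tau,\infty)$ and $\beta_k:=k(k+1)/(4\tau)$. For $k=128,\dots,N-1$:
   - call Algorithm 1 with $\alpha=2/(k+2)$ at the centroid $(z,\theta)$ of the current $S$ under $e^{-\beta_kt}\gamma(du)\,dt$, and repeat until success;
   - put $x:=x'$.
5. Stop and output $x$.

*Remark 1.* The pair $(p,s)$ in (6) exists because the compact convex set $\{(u,\theta):\|u-z\|_B\le\rho\}$ does not meet the epigraph of $F_y$ over $Q$. In step 5 we have $\langle q,x'-y\rangle\ge F(x')-F_y(x')>0$, so $q\ne0$. Each dilation doubles $\det B$. Finally, since $F_y$ is convex, a success gives

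$$F(x')\le(1-\alpha)F(x)+\alpha\theta+\tau\alpha^2.\tag{7}$$

### 3.1 The Accuracy of the Solution

This subsection uses no smoothness. We first show that the cuts preserve a set of large Gaussian measure around $x^*$, whatever the dimension.

**Lemma 2.** *At any moment of a run, suppose Algorithm 1 has made at most $m$ cuts in the current stage. Then there is a set $U\subset E$ with $\gamma(U)\ge e^{-4N-m/20}$ such that these cuts remove no point of $U\times[F^*,\infty)$.*

*Proof.* Let $p_i$ be the vectors $p$ of these cuts and let $B$ be the current matrix. Put

$$U_0=\{d:\ |\langle p_i,d\rangle|\le\rho\|p_i\|_{B^{-1}}\ \forall i\},\qquad U=x^*+U_0 .$$

Inequality (6) applies to $(x^*,t)$ for $t\ge F^*$, and the norms $\|p_i\|_{B^{-1}}$ only decrease in time. So $U\times[F^*,\infty)$ survives the cuts.

Since $U_0$ is symmetric,

$$\gamma(U)=e^{-\|x^*\|^2/(2\sigma^2)}\int_{U_0}\cosh\frac{\langle x^*,u\rangle}{\sigma^2}\,\gamma(du)\ge e^{-2N}\gamma(U_0).$$

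As $B\succeq I$, the density of $\gamma$ is at least $(\det B)^{-1/2}\ge2^{-3N/2}$ times the density of $\mathcal N(0,\sigma^2B^{-1})$. Under the latter law each slab defining $U_0$ has probability at least $0.954>e^{-1/20}$, because $\rho=2\sigma$. Theorem 1(d) completes the proof. □

In Stage 2 we follow the quantity

$$Z(\beta)=\int_S\beta e^{-\beta t}\,\gamma(du)\,dt .$$

**Lemma 3.** *Suppose $m$ cuts have been made in Stage 2, and let $(z,\theta)$ be the centroid of $S$ under $e^{-\beta t}\gamma(du)\,dt$. For $0\le r\le1/4$,*

$$\ln Z((1+r)\beta)\le\ln Z(\beta)-r\beta\theta+r+r^2\Big(3m+1+\frac{2\|z\|^2}{\sigma^2}\Big).$$

*Proof.* Let $E'$ be the span of the vectors $p$ of the cuts, and let $d=\dim E'\le m$. The set $S$ is the product of $E'^\perp$ and a convex set $S'\subset E'\times\mathbb R$. The function

$$\Phi(a,b)=\ln\int_{S'}\exp\Big(-a\beta t-b\frac{\|u\|^2}{2\sigma^2}\Big)du\,dt,\qquad a,b>0,$$

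is convex, and $\ln Z(a\beta)=\Phi(a,1)+\ln a+\mathrm{const}$. Its gradient at $(1,1)$ is $(-\beta\theta,-G)$, where $G$ is the mean of $\|u\|^2/(2\sigma^2)$ on $S'$. By Theorem 1(a,c),

$$G\le\frac{\|z\|^2}{2\sigma^2}+\frac d2.$$

Let $V(u,t)=\beta t+\|u\|^2/(2\sigma^2)$ on $S'$ and $V=+\infty$ elsewhere. We have $s^{d+1}e^{\Phi(s,s)}=\int e^{-sV(w/s)}dw$, and $sV(w/s)$ is jointly convex. By Theorem 1(a), $\Phi(s,s)+(d+1)\ln s$ is concave. Its tangent at $s=1$, together with $2r-\ln(1+2r)\le2r^2$, gives

$$\Phi(1+2r,1+2r)\le\Phi(1,1)-2r(\beta\theta+G)+2r^2(d+1).$$

The function $\|u\|^2/s$ is also jointly convex, so $\Phi(1,1/s)$ is concave in $s$. Therefore

$$\Phi(1,1-2r)\le\Phi(1,1)+\frac{2rG}{1-2r}\le\Phi(1,1)+2rG+8r^2G .$$

By convexity, $\Phi(1+r,1)$ is at most the average of the two right-hand sides. This average is $\Phi(1,1)-r\beta\theta+r^2(d+1+4G)$. □

**Theorem 2.** *For any problem as in Section 2, a run with parameter $N$ makes at most $150N$ trials. If the run is not abandoned, its output satisfies $x\in Q$ and $F(x)-F^*\le\varepsilon$.*

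*Proof.* All iterates $x$ are convex combinations of points of $Q$.

After Stage 1 the mass of $S$ is at most $\tau e^{2N-0.45\cdot16N}=\tau e^{-5.2N}$, by Theorem 1(b). Suppose every success in this stage had $\theta\ge F^*+\tau$. The interval $[F^*,F^*+\tau]$ lies in the initial interval, so $S$ would contain $U\times[F^*,F^*+\tau]$. By Lemma 2 this set has mass at least $\tau e^{-4.8N}$, a contradiction. Hence some success had $\theta<F^*+\tau$. By (7), Stage 1 ends with $F(x)<F^*+2\tau$.

It follows that $S\supset U\times[F^*,\infty)$ throughout Stage 2. Let $k$ be the current index and $m$ the current number of cuts in this stage. Put

$$\Psi=\beta_kF(x)+\ln Z(\beta_k).$$

By Lemma 2,

$$\Psi\ge\beta_k(F(x)-F^*)-4N-m/20.\tag{8}$$

Initially $\Psi=2\tau\beta_{128}=8256\le32.25N$. A cut decreases $\Psi$ by at least $0.45$, and a dilation does not change it.

Consider a success. Here $1-\alpha=\beta_k/\beta_{k+1}$ and $\beta_{k+1}\tau\alpha^2\le1$, so (7) gives

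$$\beta_{k+1}F(x')\le\beta_kF(x)+(\beta_{k+1}-\beta_k)\theta+1 .$$

Moreover $\|z\|\le R+\rho\le17R/16$, whence $1+2\|z\|^2/\sigma^2\le10N$. Apply Lemma 3 with $r=\beta_{k+1}/\beta_k-1=2/k$. The terms containing $\theta$ cancel, and $\Psi$ increases by at most

$$1+\frac2k+\frac4{k^2}(3m+10N).$$

Since $\sum_{k\ge128}4/k^2<1/30$, at every moment $\Psi\le34N-0.35m$. Together with (8) this yields

$$\beta_k(F(x)-F^*)+0.3m\le38N .$$

Thus $m\le127N$, and the run makes at most $3N+16N+127N+N$ trials. At the end $\beta_N\ge N^2/(4\tau)$, so $F(x)-F^*\le152\tau/N\le\varepsilon$. □

### 3.2 The Rate of Convergence for an Arbitrary Modulus

**Theorem 3.** *For every modulus $h$ such that $f+2\Lambda g\in\mathcal F(h)$, Algorithm 2 stops at an $\varepsilon$-solution after at most $C\,N_h(R,\varepsilon)$ oracle calls.*

*Proof.* Since $g$ is convex, both $f_0$ and $f_1$ belong to $\mathcal F(h)$. Put $\eta=\varepsilon/20480$, so that $\tau=128N\eta$. We show that a run with $N\ge N_h(R,\eta)$ is not abandoned. By Lemma 1(a), such an $N$ is admissible for $(h,R,\eta)$. Let $A$ be the matrix in (3).

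We have $\|x_1\|_A\le e^{N/2}R$. Lemma 1(c) with $t=e^{N/2}N^{3/2}$ gives

$$F(x_1)-\theta_1\le\max_i\Delta_{x_1}f_i(0)\le8e^NN^2\eta=\frac{Ne^N}{16}\tau\le(e^{2N}-1)\tau .$$

So the initial test is passed.

Now consider a dilation. Define the nonnegative numbers

$$b=f_i(x')-f_i(y)-\langle\nabla f_i(y),x'-y\rangle,\qquad b'=f_i(y)-f_i(x')-\langle\nabla f_i(x'),y-x'\rangle .$$

Then $b>\tau\alpha^2$ and

$$b+b'=\langle q,x'-y\rangle=\alpha\langle q,u-z\rangle\le\alpha\rho\|q\|_{B^{-1}}.\tag{9}$$

For every $w$, convexity gives

$$f_i(y+w)\ge f_i(y)-b'+\langle\nabla f_i(x'),w\rangle,\qquad f_i(y-w)\ge f_i(y)-\langle\nabla f_i(y),w\rangle .$$

Adding these inequalities, we obtain $\langle q,w\rangle\le b'+\Delta_wf_i(y)$.

If $\|w\|_A\le4\alpha\rho$, then Lemma 1(c) with $t=4\alpha N\ge1$ gives $\Delta_wf_i\le128\alpha^2N\eta=\tau\alpha^2<b$. Maximizing over such $w$ and using (9), we find

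$$4\|q\|_{A^{-1}}\le\|q\|_{B^{-1}} .$$

Hence after $J$ dilations $B=I+\sum_{j\le J}v_jv_j^T$ with $\|v_j\|_{A^{-1}}\le1/4$. Therefore

$$2^J=\det B\le\det\Big(A+\sum_jv_jv_j^T\Big)\le\det A\cdot\exp\sum_j\|v_j\|_{A^{-1}}^2\le e^{N+J/16},$$

and $J<3N$.

A trial uses at most two oracle calls. By Theorem 2, all runs together use at most $2+1200\max\{128,N_h(R,\eta)\}$ calls. It remains to apply Lemma 1(a). □

### 3.3 The Case of a Strongly Convex Objective

Let $f$ be $\mu$-strongly convex with known $\mu$. Put $\varepsilon_j=2^j\varepsilon$ and $r_j=\sqrt{\varepsilon_j/\mu}$. Let $J\ge0$ be the least integer with $2r_J\ge R$. For $j=J,\dots,0$, run Algorithm 2 from the last output (initially from $x_0$) with radius $2r_j$ and accuracy $\varepsilon_j$.

**Theorem 4.** *For every modulus $h$ such that $f+2\Lambda g\in\mathcal F(h)$, this procedure finds an $\varepsilon$-solution in at most*

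$$C\sum_{j=0}^JN_h(r_j,\varepsilon_j)\tag{10}$$

*oracle calls. If $h$ is regular, this is $O\big(N_h(\sqrt{\varepsilon/\mu},\varepsilon)\,(1+\ln_+\frac{\mu R^2}\varepsilon)\big)$.*

*Proof.* The function $F$ is $\mu$-strongly convex. So the output for index $j$ lies within $\sqrt{2\varepsilon_j/\mu}=2r_{j-1}$ of $x^*$, as the next restart requires. Theorem 3 and Lemma 1(a) give (10).

If $h$ is regular, (5) with $\varphi=h$ and $x=0$ gives $h(tz)\le4t^2h(z)$ for $t\ge1$. Hence $N_h(r_j,4\varepsilon_j)\le N_h(r_0,\varepsilon)$. By Lemma 1(a), $N_h(r_j,\varepsilon_j)\le16N_h(r_0,\varepsilon)$. □

*Remark 2.* These are estimates of oracle complexity. The method uses exact centroids in dimension $O(N)$ and may call the oracle outside $Q$. Its constants are large, and we do not analyze its arithmetic cost.

## 4 Comparison with Lower Bounds

We now compare Algorithm 2 with methods that know $h$. The bounds hold even if the oracle reveals the germ of $f$ at the query point.

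**Theorem 5.** *Let $h$ be a regular modulus, $Q=\{\|x\|\le R\}$ and $g\equiv-1$.*

*(a) Suppose a randomized method makes at most $T$ oracle calls and finds an $\varepsilon$-solution with probability at least $1/2$ for every $f\in\mathcal F(h)$. Then, with $\bar N=N_h(R,\varepsilon)$,*

$$T\ge\frac{c\bar N}{\ln\ln(\bar N+15)}-1.\tag{11}$$

*(b) Let $\varepsilon\le\mu R^2$ and $h\ge\mu\|\cdot\|^2$. If the method is required to succeed only for $\mu$-strongly convex $f\in\mathcal F(h)$, then (11) holds with $\bar N=N_h(\sqrt{\varepsilon/\mu},\varepsilon)$.*

*(c) If every set $\{h\le\delta\}$, $\delta>0$, has the form $\{\langle Hz,z\rangle\le1\}$ with $H\succeq0$, then in both cases $T\ge c\bar N-1$.*

For $\delta>0$ put

$$D_\delta=\{a:\ \langle a,w\rangle\le\delta\ \text{ whenever }h(w)\le\delta\}.$$

This set is convex and symmetric. By convexity of $h$,

$$|\langle a,w\rangle|\le\max\{\delta,h(w)\}\qquad\forall a\in D_\delta,\ w\in E.\tag{12}$$

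In a linearly independent family, the *separation* of a vector is its distance to the span of the others. The first lemma hides $b_i$ random bits along the $i$-th vector of such a family.

**Lemma 4.** *Let $h$ be regular and $\delta=\varepsilon/N$. Let $b_1,\dots,b_k$ be positive integers with $K=\sum_ib_i\le N$. Let $a_1,\dots,a_k\in D_\delta$ have separations*

$$d_i\ge22\cdot16^{b_i}\varepsilon\sqrt N/R .$$

*Then there is a random $f\in\mathcal F(h)$ with the following properties.*

*(i) With probability at least $7/8$, $\min_{\|x\|\le R}f(x)\le0$.*

*(ii) Any method with $T$ oracle calls outputs a point $\hat x$ with $f(\hat x)\le3\varepsilon$ with probability at most $1/8+6(T+1)/K$.*

*Proof.* *Construction.* Take independent uniform signs $\xi_{il}$, $1\le l\le b_i$. For each $i$ take also an independent sequence of coin tosses with head probability $b_i/K$, and let $n_{il}$ be the position of its $l$-th head. Put

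$$r_{il}=30\cdot16^{b_i}4^{-l}\varepsilon,\qquad c_{il}=\sum_{j\le l}\xi_{ij}r_{ij},\qquad c_{i0}=0 .$$

Define affine pieces and their envelopes by

$$\ell_{il}(x)=4^{-l}\Big(\tfrac23r_{il}-\xi_{il}\big(\langle a_i,x\rangle-c_{i,l-1}\big)\Big)-n_{il}\delta,$$

$$V_{il}(x)=4^{-l}\Big(\tfrac23r_{il}+\big|\langle a_i,x\rangle-c_{i,l-1}\big|\Big).$$

From the definitions and the triangle inequality,

$$\ell_{il}\le V_{il}-n_{il}\delta,\qquad V_{i,l+1}\le V_{il},\qquad V_{il}\ge20\varepsilon.\tag{13}$$

Let

$$\varphi=\max_{i,l}\ell_{il},\qquad f(x)=\inf_w\{\varphi(x-w)+h(w)\}.$$

By (12), a shift by $w$ changes each piece by at most $\frac14\max\{\delta,h(w)\}$. So the infimum may be restricted to $h(w)\le\delta$, and $\varphi-\delta/4\le f\le\varphi$. For the same reason, deleting pieces with $\ell_{il}(x)\le\varphi(x)-\delta$ does not change $f$ near $x$.

The function $f$ is convex. By regularity of $h$, for every $w$,

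$$f(x+z)+f(x-z)\le2\varphi(x-w)+h(w+z)+h(w-z)\le2\big(\varphi(x-w)+h(w)\big)+2h(z).$$

Hence $f\in\mathcal F(h)$.

*Property (i).* Let $a_i^\#$ be the dual basis in the span of the $a_i$, so that $\|a_i^\#\|=1/d_i$. Put $x^\circ=\sum_ic_{ib_i}a_i^\#$. Since $\xi_{il}(c_{ib_i}-c_{i,l-1})\ge\frac23r_{il}$, we have $f(x^\circ)\le\varphi(x^\circ)\le0$. The numbers $c_{ib_i}$ are independent and centered, so

$$\mathbb E\|x^\circ\|^2\le\sum_i\frac{60\cdot16^{2b_i}\varepsilon^2}{d_i^2}\le\frac{R^2}8 .$$

Markov's inequality gives (i).

*Property (ii).* Fix the internal randomness of the method and treat $\hat x$ as query number $T+1$. We expose the tosses and signs gradually.

Suppose $t_i$ tosses of sequence $i$ are exposed and contain $l_i-1$ heads. Call $i$ *active* if $l_i\le b_i$. For an active $i$ and the current query $x$, put

$$U_i=V_{il_i}(x)-(t_i+1)\delta .$$

This number is determined by the exposed data. By (13), it bounds $V_{il}(x)-n_{il}\delta$, and hence $\ell_{il}(x)$, for all $l\ge l_i$.

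To *probe* $i$ means to expose its next toss. If the toss is a head, we also expose $\xi_{il_i}$, which *reveals* the piece $\ell_{il_i}$. Given a head, with probability at least $1/2$ the new piece takes the value $U_i$ at $x$; we call this a *hit*. Every probe either makes $i$ inactive or lowers $U_i$ by at least $\delta$.

At each query, keep probing an active index with the largest $U_i$ until a hit occurs or no index is active. Then probe each active index once more. Afterwards every unrevealed piece is at least $\delta$ below the value of the hit. So the answer of the oracle, and with it the next query, depends only on the exposed data.

In expectation the first part reveals at most $2$ pieces, and the second at most $\sum_ib_i/K=1$. Therefore the probability that at least $K/2$ pieces are ever revealed is at most $6(T+1)/K$.

Call a piece *late* if $n_{il}>16N$. Since $\mathbb En_{il}\le K\le N$, the expected number of late pieces is at most $K/16$. So at least $K/2$ pieces are late with probability at most $1/8$.

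Finally, suppose $f(\hat x)\le3\varepsilon$. Then a hit at $\hat x$ has value at most $\varphi(\hat x)<4\varepsilon$. Every piece that remains unrevealed thus satisfies $20\varepsilon-n_{il}\delta<4\varepsilon$ and is late. So every piece is revealed or late, and (ii) follows. □

The second lemma finds a well-separated family whenever no ellipsoid as in (3) exists.

**Lemma 5.** *Let $D\subset E$ be convex and symmetric, and let $N\ge2$. Suppose that for each $A\succeq I$ with $\ln\det A\le N$ there is $v\in D$ with $\|v\|_{A^{-1}}>1$. Then $D$ contains a linearly independent family whose separations satisfy*

$$W:=\sum_i\ln_+(16e\,d_i)\ge\frac N{20\,(1+\ln(10\ln N))}.$$

*If $D$ is an ellipsoid, possibly degenerate, one can achieve $W\ge N/2$.*

*Proof.* Let $D$ be an ellipsoid with semi-axes $s_j$. The matrix with the same axes and eigenvalues $\max\{1,s_j^2\}$ must have log-determinant greater than $N$. So the nonzero semi-axes form the required family.

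In general, start from $A=I$. Pick $v\in D$ with $\|v\|_{A^{-1}}=1$, add $vv^T$ to $A$, and repeat $N$ times. Each step doubles $\det A$, so the hypothesis remains applicable. We obtain a matrix $V=[v_1,\dots,v_N]$ whose singular values $s_1\ge\dots\ge s_N\ge0$ satisfy

$$\sum_j\ln(1+s_j^2)=N\ln2 .$$

Put $t_j=\ln_+(16js_j/N)$. Then $1+s_j^2\le e^{2t_j}\big(1+(N/(16j))^2\big)$. Since $\int_0^\infty\ln(1+a^2/x^2)\,dx=\pi a$, we get

$$\sum_jt_j\ge\tfrac12\big(\ln2-\tfrac\pi{16}\big)N\ge\frac N5.\tag{14}$$

Let $j_0=\lfloor N/(10\ln N)\rfloor$.

*Case 1: $\sum_{j\le j_0}t_j\ge N/10$.* Let $e_j$ be the right singular vectors of $V$. The vectors $Ve_j/\sqrt N$ belong to $D$, because $\|e_j\|_1\le\sqrt N$. They are orthogonal and have lengths $s_j/\sqrt N$. The nonzero ones with $j\le j_0$ give

$$W\ge\sum_{j\le j_0}\big(t_j-\tfrac12\ln N\big)\ge N/20 .$$

*Case 2: $\sum_{j\le j_0}t_j<N/10$.* We have $\sum_{j=j_0+1}^N1/j\le1+\ln(10\ln N)$. By (14), some $j$ satisfies

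$$jt_j\ge\frac N{10\,(1+\ln(10\ln N))}.$$

Choose a linear contraction $P$ of $E$ such that $PV$ has $j$ singular values equal to $s_j$ and the others zero. For a set of indices $X$, let $G(X)$ be the Gram determinant of $(Pv_i)_{i\in X}$, with $G(\emptyset)=1$. Then $G(X)\le s_j^{2|X|}$, and by the Cauchy–Binet formula $\sum_{|X|=j}G(X)=s_j^{2j}$.

Put $\lambda=eN/j$ and let $X$ maximize $G(X)(\lambda/s_j)^{2|X|}$. Since $\binom Nj\le\lambda^j$, the maximum is at least $\lambda^j$. It is also at most $\lambda^{2|X|}$, so $|X|\ge j/2$.

The squared separation of $Pv_i$ in this family equals $G(X)/G(X\setminus\{i\})$, which is at least $(s_j/\lambda)^2$ by maximality. Since $P$ is a contraction, the family $(v_i)_{i\in X}$ has separations at least $js_j/(eN)$. Hence $W\ge jt_j/2$. □

*Proof of Theorem 5.* (a) Put $R'=R/16000$ and $N=N_h(R',\varepsilon)-1$. By Lemma 1(a),

$$\bar N/16000^2\le N+1\le\bar N .$$

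For small $c$ we may therefore assume $N\ge2$. Put $\delta=\varepsilon/N$, $\kappa=\varepsilon\sqrt N/R'$ and $D=D_\delta/\kappa$.

Suppose some $A\succeq I$ with $\ln\det A\le N$ had $\|v\|_{A^{-1}}\le1$ on $D$. Then $\|z\|_A\le R'N^{-3/2}$ would imply $\langle a,z\rangle\le\delta$ for all $a\in D_\delta$. By the bipolar theorem this means $h(z)\le\delta$, so $N$ would be admissible for $(h,R',\varepsilon)$, a contradiction. Thus Lemma 5 applies to $D$.

From the resulting family keep the vectors $v_i$ with $16e\,d_i>1$; deleting vectors only increases separations. Put $a_i=\kappa v_i$ and $b_i=\lceil\log_{16}(16e\,d_i)\rceil$. Since $22\cdot16^{b_i}\le16000\,d_i$, the separation condition of Lemma 4 holds. Decreasing the $b_i$ and deleting vectors if necessary, we obtain

$$\min\{N,\ W/\ln16\}\le K\le N .$$

By Lemma 4, the method succeeds on the random $f$ with probability at most $1/4+6(T+1)/K$. Hence $T\ge K/24-1$, which proves (11).

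(b) Repeat the construction with $\sqrt{\varepsilon/\mu}$ in place of $R$, and use the objective $\tilde f=\frac12f+\frac\mu2\|x\|^2$. It is $\mu$-strongly convex, and $\Delta_z\tilde f\le h(z)+\mu\|z\|^2\le2h(z)$. On the event in Lemma 4(i) we have $\min_Q\tilde f\le\varepsilon/2$. So an $\varepsilon$-solution satisfies $f(\hat x)\le3\varepsilon$, and the same argument applies.

(c) In this case $D_\delta$ is an ellipsoid, so $W\ge N/2$. □

## 5 Examples

**Example 1.** Let $h$ be any norm. Then $\mathcal F(h)$ contains all convex functions that are $1$-Lipschitz with respect to $h$, and the functions of Lemma 4 are of this kind. So the oracle complexity of this Lipschitz class on a Euclidean ball is $N_h(R,\varepsilon)$ up to a double logarithm. Algorithm 2 attains the upper bound without knowing the norm.

**Example 2.** Let $h=\langle Hz,z\rangle^{\nu/2}$ with $1\le\nu\le2$, and let $\lambda_j$ be the eigenvalues of $H\succeq0$. Put $\vartheta=N^3(\varepsilon/N)^{2/\nu}/R^2$. The second condition in (3) says that $A\succeq H/\vartheta$. Hence $N$ is admissible if and only if

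$$\sum_j\ln_+\frac{\lambda_j}\vartheta\le N.\tag{15}$$

By Theorems 3 and 5, the least such $N$ is the complexity of the class up to an absolute constant, for every spectrum. For instance, if $\nu=2$ and $\lambda_j\le Lj^{-s}$, it is $O\big((LR^2/\varepsilon)^{1/(2+s)}\big)$, with a constant depending on $s$.

The table lists further upper bounds that follow from (15); the last two rows use $\ln_+t\le t$. The last column follows from (10) and Lemma 1(b), applied to the modulus $h+\mu\|z\|^2$. Here $\ell=1+\ln_+(\mu R^2/\varepsilon)$. We omit absolute factors, and the additive terms $1$ and $\ell$ in the second and third columns, respectively.

| $h(z)$ | convex | $\mu$-strongly convex |
|---|---|---|
| $M\Vert z\Vert$ | $M^2R^2/\varepsilon^2$ | $M^2/(\mu\varepsilon)$ |
| $L\Vert z\Vert^2$ | $\sqrt{LR^2/\varepsilon}$ | $\ell\sqrt{L/\mu}$ |
| $M\Vert Pz\Vert$, $P$ an orthogonal projector of rank $k$ | $k\ln(2+MR/\varepsilon)$ | $k\ell\ln(2+M^2/(\mu\varepsilon))$ |
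| $\langle Hz,z\rangle^{1/2}$ | $R\sqrt{\operatorname{tr}H}/\varepsilon$ | $\sqrt{\operatorname{tr}H/(\mu\varepsilon)}$ |
| $\langle Hz,z\rangle$ | $(R^2\operatorname{tr}H/\varepsilon)^{1/3}$ | $\ell\,(\operatorname{tr}H/\mu)^{1/3}$ |

The first two rows correspond to the two settings of [21], with the assumptions imposed on the whole space, and recover the known optimal rates. In the convex case the third row is the rate of the center of gravity method in an unknown subspace. By Lemma 1(b), the bounds add when two such moduli are added.

**Example 3.** Consider the Neyman–Pearson type problem

$$f(x)=\mathbb E\,\psi(\langle a,x\rangle)+\frac\mu2\|x\|^2,\qquad g(x)=\mathbb E\,\psi(\langle b,x\rangle)-g_0,$$

where $\psi$ is convex, $\mathbb E\|a\|^2\le1$, $\mathbb E\|b\|^2\le1$ and $0<\mu\le1$. The method receives exact values and subgradients but does not see the distributions. Put $\Sigma=\mathbb E\,aa^T+2\Lambda\,\mathbb E\,bb^T$, so that $\operatorname{tr}\Sigma\le1+2\Lambda$.

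If $\psi$ is $1$-Lipschitz, as the hinge loss is, the fourth row applies with $H=(1+2\Lambda)\Sigma$ by the Cauchy–Schwarz inequality. If $\psi'$ is $1$-Lipschitz, as for the logistic loss, the fifth row applies with $H=\Sigma$. In any dimension, the same method therefore needs

$$O\Big(\frac{1+\Lambda}{\sqrt{\mu\varepsilon}}+\ell\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{1+\Lambda}\mu\Big)^{1/3}\ell\Big)$$

oracle calls, respectively. Under the same assumptions, the optimal estimates based on Lipschitz constants alone are $O\big((1+\Lambda)^2/(\mu\varepsilon)\big)$ and $O\big(\ell\sqrt{(1+\Lambda)/\mu}\big)$.
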